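# The Down-Chain Mechanism: Pure Differential Privacy from Higher-Order Down Sensitivities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Network models are fitted from statistics whose worst-case sensitivity is too large for direct noise addition. The chain mechanism of Lu and Miklau uses instead the local sensitivity, the local sensitivity of that quantity, and so on. Its claim of pure differential privacy was later withdrawn. Valid mechanisms built on the same chain still pay for edges or nodes that could be added to the network but are not in it.

We show that, for any fixed $r$, the first $r$ links of the chain can be replaced by differences of the statistic under *deletions* from the observed input. We assume that the differences of order $r+1$ are controlled by an ordinary chain. This is automatic for polynomials of degree $r$, whose coefficients may be unbounded and of either sign. Our mechanism is $\epsilon$-differentially private and solves polynomially many linear programs in expectation. For $\epsilon\le1$ and any tolerance $\eta>0$, its error is at most $\eta+5\sum_j l_jt^j/j!$ with probability $1-\beta$. Here the $l_j$ are the links, and $\epsilon t$ is linear in the size of the chain, logarithmic in $1/\beta$, and doubly logarithmic in the remaining parameters. For polynomials of fixed degree, each term is necessary in the worst case. We apply the result to alternating statistics under edge privacy and to centered subgraph counts under node privacy.

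**Categories and Subject Descriptors:** H.2.7 [Database Administration]; G.2.2 [Graph Theory]

**Keywords:** Differential privacy; Down sensitivity; Exponential random graph model

## 1. INTRODUCTION

Records of who meets, trades or communicates with whom are valuable to researchers and risky to publish. Differential privacy [10] allows the owner of such a network to release summaries while limiting what they reveal about any one edge or node. For an exponential random graph model (ERGM), the summaries that matter are the sufficient statistics, because a model fitted to private copies of them is also private.

Many of these statistics have large global sensitivity. Building on Karwa et al. [17], Lu and Miklau [21] proposed to calibrate noise to a *chain* in which each link bounds the local sensitivity of the link before it. Their main theorem asserts that the resulting mechanism is $\epsilon$-differentially private. That theorem is incorrect, and the authors' revision [22] settles for $(\epsilon,\delta)$-privacy. Pure privacy can be recovered from the same chain by smooth sensitivity [23] or the ladder mechanism [30], so a repair alone would add little.

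All of these methods add noise at least on the scale of the local sensitivity, which can be determined by data that is absent. The complete bipartite graph $K_{2,N-2}$ has no triangles, yet one new edge creates $N-2$ of them. Under node privacy this is the usual situation, since a node adjacent to everyone can always be added.

One would prefer to pay only for the effect of deleting data that is present, known as *down sensitivity*. Linear programming achieves this for sums of nonnegative terms, such as subgraph counts [6, 7, 18]. Model terms, however, are often signed combinations of counts, and releasing the positive and negative parts separately loses their cancellation. Linder et al. [20] handle every statistic with a finite range $\mathcal Y$, but use $|x|^{O(\log|\mathcal Y|/\epsilon)}$ evaluations on an input of size $|x|$.

We combine the two kinds of sensitivity in one chain. Its first $r$ links measure deletions only, and the rest are ordinary links. The mechanism looks for a few deletions after which the statistic is stable under further deletions. Both the search and the test of stability are relaxed to the same polytope. Composing two relaxed deletions is a bilinear operation, and this turns the search into a linear program.

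### Contributions

- We introduce chains of order $r$ and the *down-chain mechanism* (in Section 3), which is $\epsilon$-differentially private for every statistic with such a chain. Order 0 covers the hypothesis of [21]. The mechanism evaluates the statistic at most $(|x|+1)^r$ times, whatever the value of $\epsilon$.
- We bound its error with high probability (in Section 3). For polynomials of fixed degree and fixed $\epsilon\le1$ and $\beta$, the error is within a power of a double logarithm of the down sensitivity, plus $\eta$. We know of no earlier efficient mechanism with such a guarantee for all signed polynomials, even of degree two.
- We construct chains of every order for alternating $k$-triangle and $k$-twopath under edge privacy (in Section 3), and treat centered subgraph counts of dense Erdős–Rényi graphs under node privacy (in Section 4).
- We exhibit inputs on which the error is polynomially smaller than the local sensitivity, and prove two lower bounds (in Section 5). The first is unconditional and matches each term of our bound for polynomials of fixed degree. The second, under the planted clique conjecture, shows that efficient mechanisms cannot attain the accuracy of [20].

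## 2. BACKGROUND

### 2.1 Exponential random graph model (ERGM)

An ERGM gives a graph $x$ on $N$ nodes probability proportional to $\exp(\theta\cdot f(x))$, where $f$ is a vector of model terms. We release one real-valued term at a time. Several terms can share the budget by composition.

**Alternating statistics.** Let $x_{ab}$ indicate an edge, and let $C_{ab}$ count the common neighbors of $a$ and $b$. For $\lambda\ge1$ put $\phi(c)=\lambda(1-(1-1/\lambda)^c)$, with $\phi(0)=0$. Alternating $k$-triangle and alternating $k$-twopath [29, 21] are

$$T(x)=\sum_{a<b}x_{ab}\,\phi(C_{ab}),\qquad U(x)=\sum_{a<b}\phi(C_{ab}).$$

Note that $\phi(c+1)-\phi(c)=(1-1/\lambda)^c\in[0,1]$.

### 2.2 Differential privacy

A dataset $x$ has a finite set of protected *units*, for which we write $e\in x$, $S\subseteq x$ and $|x|$. Deleting a set $R$ of units, in any order, gives a dataset $x-R$. The datasets $x$ and $x-e$ are *neighbors*. Under edge privacy the units are edges on a public node set. Under node privacy they are nodes, and $x-R$ is an induced subgraph.

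**Definition 2.1** ([10])**.** An algorithm $\mathcal K$ is $\epsilon$-differentially private if $\Pr[\mathcal K(x)\in O]\le e^\epsilon\Pr[\mathcal K(x')\in O]$ for all neighbors $x,x'$ and all events $O$.

We use the Laplace mechanism, adaptive composition and group privacy [11], together with the following tool.

**Lemma 2.2** (Sparse vector [11, Theorem 3.23])**.** *Let $q_1,q_2,\ldots$ have global sensitivity at most 1, and let $b_1,b_2,\ldots$ be public numbers. Draw $\nu\sim Lap(2/\epsilon)$ and $\nu_i\sim Lap(4/\epsilon)$ independently. Releasing the first $i$ with $q_i(x)+\nu_i\le b_i+\nu$ is $\epsilon$-differentially private.*

**Local sensitivity and the chain mechanism.** The local sensitivity $\mathsf{LS}_{f,1}(x)$ is the largest value of $|f(x)-f(x')|$ over neighbors $x'$, and $\mathsf{LS}_{f,j+1}$ is the local sensitivity of $\mathsf{LS}_{f,j}$. The mechanism of [21] starts from the global sensitivity $y_{n+1}$ of $\mathsf{LS}_{f,n}$. It forms $y_j$ by adding exponential noise of mean $y_{j+1}/\epsilon_j$ to $\mathsf{LS}_{f,j}(x)$. It then publishes the $y_j$ and $f(x)+Lap(y_1/\epsilon_0)$.

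This cannot be purely private. If $\mathsf{LS}_{f,n}(x)<\mathsf{LS}_{f,n}(x')$, the event $y_n<\mathsf{LS}_{f,n}(x')$ has positive probability on $x$ and probability zero on $x'$.

**Down sensitivity.** For $S\subseteq x$ define the difference $\partial_Sf(x)=\sum_{R\subseteq S}(-1)^{|R|}f(x-R)$. For $e\in x\setminus S$ and $R\subseteq x$,

$$\partial_{S\cup\{e\}}f(x)=\partial_Sf(x)-\partial_Sf(x-e),\qquad f(x-R)=\sum_{S\subseteq R}(-1)^{|S|}\partial_Sf(x).\tag{1}$$

**Definition 2.3.** The *down sensitivity of order $j$* and the *down modulus* are

$$\mathsf{DS}_{f,j}(x)=\max_{S\subseteq x,\ |S|=j}|\partial_Sf(x)|,\qquad \omega_x(t)=\max_{R\subseteq x,\ |R|\le t}|f(x)-f(x-R)|.$$

An empty maximum is 0. We call $f$ a *polynomial of degree at most $r$* if $\mathsf{DS}_{f,r+1}$ vanishes everywhere.

Clearly $\mathsf{DS}_{f,1}\le\mathsf{LS}_{f,1}$. Throughout, $[t]_j=t^j/j!$ and $[t]_0=1$. For $s,t\ge0$ and $j\ge1$, the binomial theorem gives

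$$\sum_{m=0}^j[s]_m[t]_{j-m}=[s+t]_j,\qquad [t]_j+[t]_{j-1}\le[t+1]_j.\tag{2}$$

## 3. PERTURBING MODEL STATISTICS

We first define the chains and the relaxation. We then give the mechanism, analyze its error, and apply it to the alternating statistics. Proofs are in the Appendix.

### 3.1 Chains of order r

**Definition 3.1.** Let $0\le r\le n$. Nonnegative functions $l_1,\ldots,l_{n+1}$ form a *chain of order $r$ and size $n$* for $f$ if the following hold for all ordered pairs of neighbors $x,x'$.

1. $l_j=\mathsf{DS}_{f,j}$ for $1\le j\le r$.
2. $|\partial_Sf(x)-\partial_Sf(x')|\le l_{r+1}(x)$ for every set $S$ of $r$ units present in both datasets.
3. $l_j(x')\le l_j(x)+l_{j+1}(x)$ for $r<j\le n$, and $l_{n+1}$ is constant.

The local sensitivity chain of [21], followed by the global sensitivity of its last link, has order 0. A polynomial of degree at most $r$ has a chain with $n=r$ and $l_{r+1}=0$. Nothing limits how much $l_1,\ldots,l_r$ grow when a unit is added, so the local sensitivity of $f$ may be infinite at every input.

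### 3.2 Pseudo-deletions

Fix $r$ and a finite ground set containing the units under discussion. We relax deletions by level $r$ of the Sherali–Adams hierarchy [28].

**Definition 3.2.** A *pseudo-deletion* $u$ assigns to each set $S$ of at most $r$ units a distribution $u^S$ on subsets of $S$. These must be consistent: if $S'\subseteq S$ and $R\sim u^S$, then $R\cap S'\sim u^{S'}$. Let $u_S$ be the probability under $u^S$ that all of $S$ is deleted. For real $t\ge0$, let $\mathcal P_t$ be the polytope of pseudo-deletions with

$$\sum_{|S|=j}u_S\le[t]_j\qquad(1\le j\le r).$$

Deleting an actual set $R$ gives a pseudo-deletion $\delta_R\in\mathcal P_{|R|}$. The *union* $u*v$ assigns to $S$ the law of the union of independent samples from $u^S$ and $v^S$. It is again a pseudo-deletion. The operation is commutative, associative and affine in each argument, with identity $\delta_\emptyset$.

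Truncating the expansion in (1) defines the value of $f$ after a pseudo-deletion, and with it a *relaxed modulus*:

$$F_x(u)=\sum_{S\subseteq x,\ |S|\le r}(-1)^{|S|}u_S\,\partial_Sf(x),\qquad \omega^*_x(t)=\max_{u\in\mathcal P_t}|F_x(u)-f(x)|.$$

A pseudo-deletion can be restricted to fewer units, or extended by never deleting the new ones. Both operations respect $*$ and $\mathcal P_t$, and $F_x$ sees only the restriction to $x$. Hence nothing defined here or below depends on the choice of ground set.

**Lemma 3.3.** *Suppose $f$ has a chain of order $r$.*

*(a) If $u\in\mathcal P_s$ and $v\in\mathcal P_t$, then $u*v\in\mathcal P_{s+t}$.*

*(b) $\omega_x^*(t)\le\sum_{j=1}^rl_j(x)[t]_j$.*

*(c) $\omega^*_x(s)\le(4s/t)^r\,\omega_x^*(t)$ for $s\ge t>0$.*

*(d) If neighbors $x,x'$ differ in the unit $e$ and $u\in\mathcal P_s$, then $|F_x(u*\delta_e)-F_{x'}(u*\delta_e)|\le[s]_r\,l_{r+1}(x')$.*

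Part (d) is what allows the first $r$ links to be unstable. Once $e$ is deleted, its contributions of order at most $r$ cancel exactly, however large they are.

### 3.3 Down-chain mechanism

The public parameters are $\epsilon\in(0,1]$, a failure probability $\beta\in(0,1/2]$ and a tolerance $\eta>0$. For each *scale* $i=1,2,\ldots$ put

$$\Lambda_i=2^{i-2}\eta,\qquad a_i=\ln\frac{4i(i+1)}{\beta},\qquad t_i=\Big\lceil\frac{24(a_i+n+1)}{\epsilon}\Big\rceil .$$

At scale $i$, which we suppress in the notation, define

$$H_d(x)=\sum_{j=r+1}^{n+1}l_j(x)[d]_{j-r},\qquad \psi_x(d,s)=\Lambda_i\max\Big\{1,\frac{d+s}{4t_i}\Big\}^r+[d+s]_r\,H_d(x).$$

For an integer $d\ge0$, let $I_d(x)$ be the set of real $y$ for which some $u\in\mathcal P_d$ satisfies

$$|F_x(u*v)-y|\le\psi_x(d,s)\quad\text{for all integers }s\ge0\text{ and all }v\in\mathcal P_s.\tag{3}$$

We call $u$ a *witness* for $y$. It brings the statistic near $y$, and further pseudo-deletions keep it there. Finally, put

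$$w_d(x)=\psi_x(d,d),\qquad J_d(x)=I_d(x)+[-w_d(x),w_d(x)],\qquad q_i(x)=\min\{d:I_d(x)\ne\emptyset\}.$$

The set $J_d(x)$ is empty when $I_d(x)$ is. We write $|J_d(x)|$ for its length.

**Lemma 3.4.** *At every scale $i$:*

*(a) For neighbors $x,x'$, we have $I_d(x)\subseteq I_{d+1}(x')$ and $J_d(x)\subseteq J_{d+1}(x')$.*

*(b) We have $q_i(x)\le|x|$. For $d\ge q_i(x)$, the set $J_d(x)$ is an interval with $2w_d(x)\le|J_d(x)|\le4w_d(x)$.*

*(c) Every $y\in J_d(x)$ satisfies $|y-f(x)|\le\omega_x^*(d)+2w_d(x)$.*

*(d) If $\Lambda_i\ge\omega^*_x(16t_i)$, then $q_i(x)=0$.*

**Algorithm 1** Down-chain mechanism

**Require:** input $x$; statistic $f$ with a chain; parameters $\epsilon,\beta,\eta$

1. Draw $\nu\sim Lap(4/\epsilon)$.
2. For $i=1,2,\ldots$, draw $\nu_i\sim Lap(8/\epsilon)$. Stop at the first $i$ with $q_i(x)+\nu_i\le12a_i/\epsilon+\nu$.
3. At that scale, draw $d\ge0$ with probability proportional to $e^{-\epsilon d/4}|J_d(x)|$.
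4. Return a uniformly random point $\tilde y$ of $J_d(x)$.

The analysis uses two quantities that the algorithm does not need to be given:

$$D=\max_{1\le j\le r}l_j(x),\qquad B=\ln\Big(3+\frac{D}{\eta\,\epsilon^r}\Big),$$

with $D=0$ when $r=0$. As in [21], we assume exact real arithmetic and exact sampling from continuous distributions.

**Theorem 3.5.** *If $f$ has a chain of order $r$ and size $n$, then Algorithm 1 is $\epsilon$-differentially private. It evaluates $f$ only at $x-R$ for $|R|\le r$, and evaluates $l_{r+1},\ldots,l_{n+1}$ only at $x$. In expectation it solves $O\big((|x|+1)(B+n+\ln(1/\beta))^2\big)$ linear programs, each with $(|x|+2)^{O(r+1)}$ variables and constraints.*

**Error analysis.** For $r\ge1$ the output may be biased, because the mechanism can ignore a few influential units. We therefore bound the error with high probability.

**Theorem 3.6** (Error of the down-chain mechanism)**.** *There is an absolute constant $\kappa\ge 2$ with the following property. Let $f$ have a chain of order $r$ and size $n$, let $\epsilon\in(0,1]$, $\beta\in(0,1/2]$ and $\eta>0$, and put*

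$$t=\frac{\kappa}{\epsilon}\Big(n+\ln\frac1\beta+\ln B\Big).$$

*On every input $x$, with probability at least $1-\beta$,*

$$|\tilde y-f(x)|\ \le\ \eta+5\,\omega_x^*(t)+2\sum_{j=r+1}^{n+1}l_j(x)[t]_j\ \le\ \eta+5\sum_{j=1}^{n+1}l_j(x)\frac{t^j}{j!}.\tag{4}$$

For polynomials the ordinary links disappear, and the bound depends only on deletions from $x$.

**Corollary 3.7.** *Let $f$ be a polynomial of degree at most $r$, where $r\ge1$. Take $n=r$ and $l_{r+1}=0$. With probability at least $1-\beta$,*

$$|\tilde y-f(x)|\le\eta+5\,\omega^*_x(t)\le\eta+32\,t^r\,\omega_x(r).$$

*Suppose also that $f(x)=\sum_{S\subseteq x,|S|\le r}c_S$, where $c_S$ is unaffected by deletions outside $S$. Then $\omega_x^*(t)\le t\max_{e\in x}\sum_{S\ni e}|c_S|$.*

By group privacy, every $\epsilon$-differentially private mechanism errs by at least $\omega_x(r)/2$, with probability at least $1/(1+e^{r\epsilon})$, on some $x-R$ with $|R|\le r$. For fixed $r$ and $\epsilon$, and a fixed $\beta$ below this probability, the corollary is therefore optimal on this neighborhood up to $\eta$ and a factor $O((1+\ln B)^r)$. For nonnegative coefficients, its last assertion gives error $\eta+5t\,\mathsf{DS}_{f,1}(x)$, the kind of doubly logarithmic guarantee obtained in [7].

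**Comparison with the chain mechanism [21].** A higher order does not lower (4) on every input, but the benefits of two orders can be combined.

**Corollary 3.8.** *Suppose that $f$ also has a chain $L_1,\ldots,L_{m+1}$ of order 0 with $L_{m+1}>0$. There is an $\epsilon$-differentially private mechanism, using two runs of Algorithm 1, whose error with probability at least $1-3\beta$ obeys both (4), with $\epsilon/3$ in place of $\epsilon$, and the bound*

$$26\sum_{j=1}^{m+1}L_j(x)[t_0]_j,\qquad t_0=\frac{\kappa'(m+1)\ln(1/\beta)}{\epsilon}.$$

*Here $\kappa'$ is an absolute constant.*

With an even split of the budget, the mechanism of [21] has root mean squared error at least

$$\sqrt2\,\mathbb E[y_1]/\epsilon_0=\sqrt2\sum_jL_j(x)\big((m+1)/\epsilon\big)^j.$$

Moreover $[t_0]_j\le\beta^{-\kappa'}((m+1)/\epsilon)^j$. So for fixed $\beta$, the bound of Corollary 3.8 never exceeds a constant times the error of [21]. Section 5 shows that it can be far smaller.

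### 3.4 Alternating k-triangle and k-twopath

The statistics $T$ and $U$ do not have bounded degree, so they need the ordinary links as well. Let $C^{(m)}(x)$ be the largest number of common neighbors of $m$ distinct nodes. It does not increase with $m$, and it is computable in polynomial time for fixed $m$.

**Lemma 3.9.** *Under edge privacy, for every $r\ge1$ and $\lambda\ge1$, the statistic $T$ has a chain of order $r$ and size $r+1$ with*

$$l_{r+1}(x)=2^r\big(2(r+1)^2+C^{(r+2)}(x)\big),\qquad l_{r+2}=2^r.$$

*The same holds for $U$ with $C^{(r+1)}$ in place of $C^{(r+2)}$.*

With $r=1$ and $\eta=1$, Theorem 3.6 gives the errors

$$O\big(\mathsf{DS}_{T,1}(x)\,t+C^{(3)}(x)\,t^2+t^3\big)\quad\text{and}\quad O\big(\mathsf{DS}_{U,1}(x)\,t+C^{(2)}(x)\,t^2+t^3\big).\tag{5}$$

Both down sensitivities are at most $3N$, so $t=O(\log\log N)$ for fixed $\epsilon$ and $\beta$.

## 4. ERGM TERMS UNDER NODE PRIVACY

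Under node privacy, every real linear combination of counts of patterns on at most $r$ nodes is a polynomial of degree at most $r$. This holds for induced and non-induced counts. Corollary 3.7 therefore applies to all such model terms.

To see the effect of cancellation, fix $p\in(0,1)$ and a pattern $\Gamma$ with $r$ nodes, $h\ge1$ edges and no isolated node. The *centered count* is

$$f_\Gamma(x)=\sum_{\Gamma'}\ \prod_{ab\in\Gamma'}(x_{ab}-p),$$

where $\Gamma'$ ranges over the copies of $\Gamma$ in the complete graph on the nodes of $x$. It is the score statistic for testing the random graph $G(N,p)$, with $p$ known, against the ERGM obtained by adding the term $f_\Gamma$.

**Corollary 4.1.** *Fix $\Gamma$ and $p$, and let $N^{-1/2}\le\epsilon\le1$. Algorithm 1 for $f_\Gamma$, with the public choices $\eta=1$ and $\beta=1/N$, is $\epsilon$-node-private on all graphs. On $x\sim G(N,p)$, with probability at least $1-2/N$, its error is*

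$$O\big(N^{(r-1)/2}\,\epsilon^{-1}\log^{r+h/2}N\big),$$

*while $f_\Gamma(x)$ has standard deviation $\Theta(N^{r/2})$.*

If $\epsilon\ge N^{-1/2+c}$ for a constant $c>0$, the noise is thus negligible compared with the fluctuations of the statistic under this null model. In contrast, each node lies in $\Theta(N^{r-1})$ copies, each contributing a term of constant magnitude. Applying [7] separately to the positive and negative terms therefore gives a bound of order at least $N^{r-1}/\epsilon$.

## 5. EVALUATION

Our evaluation is analytical, and we report no experiments. We first compare the error with the local sensitivity on explicit inputs. We then ask how far the error bound could be improved.

### 5.1 Perturbation error

Fix $\epsilon$ and $\beta$. The chain, smooth sensitivity and ladder mechanisms all add noise at least on the scale of the local sensitivity. Table 1 compares that scale with our bounds. Statements about random graphs hold with probability $1-o(1)$.

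| Input | Statistic | Privacy | Local sensitivity | Down-chain error |
|---|---|---|---|---|
| Example 5.1 | $T$ | edge | $\Omega(N)$ | $O(1)$ |
| Example 5.2 | $U$ | edge | $\Omega(\sqrt{N\log N})$ | $O(\log N)$ |
| Example 5.3 | centered star | node | $\Omega(N^{r-1})$ | $N^{(r-1)/2}\log^{O(1)}N$ |

Table 1: Error for fixed $\epsilon$ and $\beta$

**Example 5.1.** Let $x=K_{2,N-2}$. It has no triangles, so $\mathsf{DS}_{T,1}(x)=0$ and $t=O(1)$. Any three nodes include one of degree 2, so $C^{(3)}(x)\le2$, and (5) is $O(1)$. Joining the two hubs raises $T$ by at least $2(N-2)$.

**Example 5.2.** Let $\lambda=2$, and let $x$ be $G(N-1,p)$ together with one isolated node, where $(N-3)p^2=40\ln N$. By Chernoff bounds, every pair in the random part has between $20\ln N$ and $80\ln N$ common neighbors. Hence $\mathsf{DS}_{U,1}(x)\le2N\cdot2^{1-20\ln N}\le1$, so $t=O(1)$ and (5) is $O(\log N)$. Joining the isolated node to another node raises $U$ by the degree of the latter, which is $\Theta(\sqrt{N\log N})$.

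**Example 5.3.** Let $\Gamma$ be a star on $r\ge3$ nodes and let $x\sim G(N,p)$, with $r$ and $p$ fixed. Add a node adjacent to everyone. The stars centered there contribute $(1-p)^{r-1}\binom N{r-1}$. Those using it as a leaf contribute a sum of mean zero and variance $O(N^{r-1})$. The error bound is Corollary 4.1.

### 5.2 Lower bounds

The first bound isolates one link of the chain.

**Theorem 5.4.** *Let $j,M\ge1$ and $\tau\ge j$ be integers with $e^{\epsilon\tau}<M/(2\beta)$, where $0<\beta\le1/2$, and let $\eta>0$. There is a polynomial $f$ of degree $j$, and there are inputs $x_0,\ldots,x_M$, such that $\mathsf{DS}_{f,j}(x_i)\le4^M\eta$ and $\mathsf{DS}_{f,m}(x_i)=0$ for all other $m\ge1$. Every $\epsilon$-differentially private mechanism has, on some $x_i$ and with probability more than $\beta$, error exceeding*

$$\eta+\tfrac14\tbinom\tau j\,\mathsf{DS}_{f,j}(x_i).$$

Fix $r=n\ge j$, let $M\ge\ln(1/\epsilon)$ be large, and take the largest admissible $\tau$. On these inputs $B=O(M)$, so the value of $t$ in Theorem 3.6 is $O(\tau)$. For polynomials of fixed degree, each term of (4) is therefore tight up to a constant, including its double logarithm.

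The second bound shows that $\omega^*_x$ cannot be replaced by $\omega_x$ in an efficient mechanism. Without a time limit, error $\omega_x(O(\log N/\epsilon))$ is achievable on the instances in its proof [20].

**Theorem 5.5.** *Assume that no randomized polynomial-time algorithm detects a planted clique of size $\lfloor N^{1/3}\rfloor$ in $G(N,1/2)$ with constant advantage. Fix $\gamma<1/2$ and $c\ge0$. Consider algorithms that receive $\epsilon$, the integer coefficients of a quadratic $f$, and an input $x\subseteq\{1,\ldots,N\}$. No such algorithm is $\epsilon$-differentially private in $x$, runs in time polynomial in its input length and $1/\epsilon$, and on every input has error at most*

$$1+\epsilon^{-\gamma}\,\omega_x\big((\ln N)^c/\epsilon\big)$$

*with probability at least $0.9$.*

## 6. RELATED WORK

Noise adapted to the input begins with smooth sensitivity [23], and nested bounds on local sensitivity come from [17, 21]. Later work includes ladder functions [30], inverse sensitivity [2], and sharper noise distributions [9, 15]. These guarantees count insertions as well as deletions. Steps 3 and 4 of Algorithm 1 follow the ladder idea, and a similar mixture over levels appears in [5]. At order 0 our algorithm is essentially a ladder mechanism, and we claim no novelty for that case.

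Guarantees in terms of deletions were developed for node privacy [6, 18, 25] and for monotone queries [7, 12]. Our doubling search and the packing argument for the double logarithm adapt those used for sums and nonnegative join queries [7, 8]. Sealfon and Ullman [27] and Chaudhuri et al. [4] exploit first-order cancellation for edge density and U-statistics. Their guarantees also involve a bound on the kernel. Recent efficient methods treat monotone black-box statistics [3] and projections to graphs of bounded degree [1].

The closest idea to ours is the search for a large subset that is stable under further deletions [19, 14, 20]. The comparison of two stable subsets through their intersection, which we use in Lemma 3.4(b), comes from that line of work. Linder et al. [20] show that their superpolynomial cost is necessary if privacy must hold for every black-box function. We avoid it because our privacy guarantee assumes a valid chain.

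Relaxed deletion variables were used to build private scores in [12, 16], and reductions from planted problems to private estimation appear in [13]. What we add is the relaxation of the witness and the stability test together, and the use of an ordinary chain to absorb the truncation error.

## 7. CONCLUSION AND FUTURE WORK

Any fixed number of leading links in a sensitivity chain can be measured by deletions alone, under pure differential privacy, provided the next differences have an ordinary chain. This covers all polynomials of bounded degree and, under edge privacy, the alternating statistics.

Several limits remain. Our error guarantee holds with high probability and is not a bound on mean squared error. The mechanism does not publish upper bounds on the links, and its linear programs and constants are large. Practical implementations, node privacy for the alternating statistics, and the effect on fitted ERGM parameters are left for future work.

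## 8. REFERENCES

[1] I. Aden-Ali, A. Sealfon, A. Smith, T. Steinke, and J. Ullman. Node differential privacy via node-stable graph projections. arXiv:2611.33672, 2026.

[2] H. Asi and J. C. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.

[3] G. Brown, E. Linder, M. Majid, and V. Singhal. Privately estimating monotone statistics in polynomial time. arXiv:2605.27912, 2026.

[4] K. Chaudhuri, P.-L. Loh, S. Pandey, and P. Sarkar. On differentially private U statistics. arXiv:2407.04945, 2024.

[5] H. Chen, D. N. Sridharan, and D. Steurer. Pure privacy for structured problems in polynomial time. arXiv:2612.34609, 2026.

[6] S. Chen and S. Zhou. Recursive mechanism: towards node differential privacy and unrestricted joins. In *SIGMOD*, 2013.

[7] W. Dong, J. Fang, K. Yi, Y. Tao, and A. Machanavajjhala. Instance-optimal truncation for differentially private query evaluation with foreign keys. *ACM Transactions on Database Systems*, 2024.

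[8] W. Dong and K. Yi. Universal private estimators. In *PODS*, 2023.

[9] D. Durfee. Unifying Laplace mechanism with instance optimality in differential privacy. arXiv:2505.02798, 2025.

[10] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[11] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 2014.

[12] J. Fang, W. Dong, and K. Yi. Shifted inverse: a general mechanism for monotonic functions under user differential privacy. In *CCS*, 2022.

[13] K. Georgiev and S. B. Hopkins. Privacy induces robustness: information-computation gaps and sparse mean estimation. In *NeurIPS*, 2022.

[14] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, and C. Zhang. User-level differential privacy with few examples per user. In *NeurIPS*, 2023.

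[15] R. Hladík and J. Tětek. Smooth sensitivity revisited: towards optimality. arXiv:2407.05067, 2024.

[16] S. B. Hopkins, G. Kamath, M. Majid, and S. Narayanan. Robustness implies privacy in statistical estimation. In *STOC*, 2023.

[17] V. Karwa, S. Raskhodnikova, A. Smith, and G. Yaroslavtsev. Private analysis of graph structure. In *VLDB*, 2011.

[18] S. P. Kasiviswanathan, K. Nissim, S. Raskhodnikova, and A. Smith. Analyzing graphs with node differential privacy. In *TCC*, 2013.

[19] N. Kohli and P. Laskowski. Differential privacy for black-box statistical analyses. *Proceedings on Privacy Enhancing Technologies*, 2023.

[20] E. Linder, S. Raskhodnikova, A. Smith, and T. Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268, 2025.

[21] W. Lu and G. Miklau. Exponential random graph estimation under differential privacy. In *KDD*, 2014.

[22] W. Lu and G. Miklau. Revised version of [21], with an authors' note. https://www.cs.umass.edu/~miklau/assets/pubs/dp/Lu14Exponential-revised.pdf

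[23] K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. In *STOC*, 2007.

[24] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[25] S. Raskhodnikova and A. Smith. Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism. In *FOCS*, 2016.

[26] T. J. Rivlin. *Chebyshev Polynomials*. Wiley, second edition, 1990.

[27] A. Sealfon and J. Ullman. Efficiently estimating Erdős–Rényi graphs with node differential privacy. In *NeurIPS*, 2019.

[28] H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 1990.

[29] T. A. B. Snijders, P. E. Pattison, G. L. Robins, and M. S. Handcock. New specifications for exponential random graph models. *Sociological Methodology*, 2006.

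[30] J. Zhang, G. Cormode, C. M. Procopiuc, D. Srivastava, and X. Xiao. Private release of graph statistics using ladder functions. In *SIGMOD*, 2015.

## APPENDIX

**Proof of Lemma 3.3.** (a) If two subsets of $S$ cover $S$, then for some $R\subseteq S$ the first contains $R$ and the second contains $S\setminus R$. Hence $(u*v)_S\le\sum_{R\subseteq S}u_Rv_{S\setminus R}$. Summing over $|S|=j$ gives at most $\sum_m[s]_m[t]_{j-m}=[s+t]_j$.

(b) The term $S=\emptyset$ of $F_x(u)$ is $f(x)$. The terms with $|S|=j$ total at most $l_j(x)[t]_j$ in absolute value.

(c) Let $v\in\mathcal P_s$ and $p\in[0,1]$. Form $v(p)$ by restoring each deleted unit independently with probability $1-p$. This preserves consistency and gives $v(p)_S=p^{|S|}v_S$, so $v(p)\in\mathcal P_{ps}$. Thus $Q(p)=F_x(v(p))-f(x)$ is a polynomial of degree at most $r$, and $|Q|\le\omega_x^*(t)$ on $[0,t/s]$.

A polynomial of degree at most $r$ that is bounded by 1 on $[-1,1]$ is bounded at $z\ge1$ by the $r$-th Chebyshev polynomial, and hence by $(2z)^r$ [26]. Mapping $[0,t/s]$ onto $[-1,1]$ sends 1 to $2s/t-1$. Therefore $|Q(1)|\le(4s/t)^r\omega_x^*(t)$.

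(d) Let $z$ be the larger dataset, so the other is $z-e$. We have $(u*\delta_e)_S=u_{S\setminus\{e\}}$. In $F_z(u*\delta_e)$, pair each $S\subseteq z-e$ of size less than $r$ with $S\cup\{e\}$. By (1), the pair contributes $(-1)^{|S|}u_S\,\partial_Sf(z-e)$, which is the term for $S$ in $F_{z-e}(u*\delta_e)$. Only the sets of size $r$ avoiding $e$ remain, so

$$F_z(u*\delta_e)-F_{z-e}(u*\delta_e)=(-1)^r\sum_{S\subseteq z-e,\ |S|=r}u_S\big(\partial_Sf(z)-\partial_Sf(z-e)\big).$$

Now apply condition 2 of Definition 3.1 to the ordered pair $(x',x)$. □

**Proof of Lemma 3.4.** Set $l_{n+2}=0$. Condition 3 gives $l_j(x)\le l_j(x')+l_{j+1}(x')$ for $r<j\le n+1$. By (2), for every real $d\ge0$,

$$H_d(x)+l_{r+1}(x')\le\sum_{j=r+1}^{n+1}l_j(x')\big([d]_{j-r}+[d]_{j-r-1}\big)\le H_{d+1}(x').\tag{6}$$

Note also that $\psi_x$ is nondecreasing in both arguments.

(a) Let $x,x'$ differ in $e$, and let $u$ witness $y\in I_d(x)$. We show that $u*\delta_e\in\mathcal P_{d+1}$ witnesses $y\in I_{d+1}(x')$. Take $v\in\mathcal P_s$. Since $v*\delta_e\in\mathcal P_{s+1}$, condition (3) gives $|F_x(u*v*\delta_e)-y|\le\psi_x(d,s+1)$. Since $u*v\in\mathcal P_{d+s}$, Lemma 3.3(d) and (6) give

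$$\begin{aligned}|F_{x'}(u*\delta_e*v)-y|&\le\psi_x(d,s+1)+[d+s]_r\,l_{r+1}(x')\\&\le\Lambda_i\max\Big\{1,\frac{d+s+1}{4t_i}\Big\}^r+[d+s+1]_r\big(H_d(x)+l_{r+1}(x')\big)\\&\le\psi_{x'}(d+1,s).\end{aligned}$$

This argument applies whichever dataset is larger. Inequality (6) also gives $w_d(x)\le w_{d+1}(x')$, and the inclusion for $J_d$ follows.

(b) Condition (3) is convex in $(u,y)$, so $I_d(x)$ is an interval. By monotonicity, $I_d(x)\subseteq I_{d+1}(x)$. On the ground set $x$, the deletion $\delta_x$ of all units satisfies $\delta_x*v=\delta_x$. It therefore witnesses $F_x(\delta_x)\in I_{|x|}(x)$.

Let $u,u'$ witness $y,y'\in I_d(x)$. Use each as the test $v$ for the other, with $s=d$. Then $y$ and $y'$ are both within $w_d(x)$ of $F_x(u*u')$. So $I_d(x)$ has length at most $2w_d(x)$, which gives the bounds on $|J_d(x)|$.

(c) Let $u$ witness $y\in I_d(x)$. Taking $s=0$ and $v=\delta_\emptyset$ gives $|y-F_x(u)|\le w_d(x)$, while $|F_x(u)-f(x)|\le\omega^*_x(d)$. Passing to $J_d(x)$ adds at most $w_d(x)$.

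(d) For $s\le16t_i$ we have $\omega_x^*(s)\le\Lambda_i$. For larger $s$, Lemma 3.3(c) gives $\omega_x^*(s)\le(s/(4t_i))^r\Lambda_i$. Hence $\delta_\emptyset$ witnesses $f(x)\in I_0(x)$. □

**Lemma A.1.** *Let $A=B+n+1+\ln(1/\beta)$ and $i_0=\lceil250A^2\rceil$. Then $\Lambda_i\ge\omega^*_x(16t_i)$ for all $i\ge i_0$.*

*Proof.* Since $A\ge2$, we have $i\ge1000$ and $A\le\sqrt i$. Thus $a_i+n+1\le\ln(8i^2)+A\le4i$. Since $t_i\le25(a_i+n+1)/\epsilon$, it follows that $16t_i\le1600i/\epsilon$. By Lemma 3.3(b),

$$\omega_x^*(16t_i)\le2D(1600i/\epsilon)^r\le2\eta\,e^B(1600i)^r\le2\eta\,(1600\,e\,i)^{\sqrt i}\le2^{i-2}\eta.$$

The last step uses $\sqrt i\,(1+\ln(1600i))\le(i-3)\ln2$, which holds for $i\ge1000$. □

**Proof of Theorem 3.5.** *Termination.* For $i\ge i_0$ we have $q_i(x)=0$, by Lemmas A.1 and 3.4(d). The probability of continuing past such an $i$ is at most

$$\Pr[\nu_i>8a_i/\epsilon]+\Pr[-\nu>4a_i/\epsilon]=e^{-a_i}.$$

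Since $\sum_ie^{-a_i}=\beta/4$, the expected number of rounds is at most $i_0+1$. Step 3 is well defined by Lemma 3.4(b), because $w_d(x)$ is positive and grows polynomially in $d$.

*Privacy.* By Lemma 3.4(a), each $q_i$ has global sensitivity at most 1. Lemma 2.2 shows that the chosen scale is $\epsilon/2$-differentially private. Given the scale, $\tilde y$ has density proportional to

$$\rho_x(y)=\sum_{d\ge0}e^{-\epsilon d/4}\,\mathbf 1[y\in J_d(x)].$$

Lemma 3.4(a) gives $\rho_x\le e^{\epsilon/4}\rho_{x'}$ and $\rho_{x'}\le e^{\epsilon/4}\rho_x$. The normalized densities thus differ by a factor of at most $e^{\epsilon/2}$. Composition gives $\epsilon$.

*Cost.* Work on the ground set $x$. The coefficients of $F_x$ need only the values $f(x-R)$ with $|R|\le r$. Every pseudo-deletion lies in $\mathcal P_{|x|}$, so (3) has to be imposed only for $s\le|x|$.

Write the nonempty polytope $\mathcal P_s$ as $\{v:Mv\le b\}$, a system of size $(|x|+2)^{O(r+1)}$. For either sign, $\pm(F_x(u*v)-y)$ has the form $c(u)\cdot v+c_0(u,y)$ with $c$ and $c_0$ affine. By linear programming duality, its maximum over $\mathcal P_s$ is at most $\psi_x(d,s)$ exactly when there is a vector $\xi\ge0$ with

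$$M^\top\xi=c(u),\qquad b\cdot\xi+c_0(u,y)\le\psi_x(d,s).$$

These constraints are linear in $(u,y,\xi)$. Collect them over all $s\le|x|$ and both signs, with a separate $\xi$ for each, and add $u\in\mathcal P_d$. Minimizing and maximizing $y$ now computes $I_d(x)$. Each $q_i(x)$ therefore takes $O(|x|+1)$ programs.

For step 3, propose $d\ge q_i(x)$ with probability proportional to $e^{-\epsilon d/4}w_d(x)$. The normalizing sum has a closed form, because $w_d(x)$ is a polynomial in $d$ for $d\ge2t_i$. Accept with probability $|J_d(x)|/(4w_d(x))\ge1/2$. This takes at most two trials in expectation. □

**Proof of Theorem 3.6.** Let $i^*$ be the least $i$ with $\Lambda_i\ge\omega_x^*(16t_i)$. By Lemma A.1, $i^*\le i_0$, so $a_{i^*}\le\ln(1/\beta)+O(\ln A)$. Since $\ln A\le\ln B+\ln(2+n+\ln(1/\beta))$, we have $16t_{i^*}\le t$ for a suitable absolute $\kappa$. Either $i^*=1$ or scale $i^*-1$ fails the defining inequality. In both cases

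$$\Lambda_{i^*}\le\eta/2+2\,\omega^*_x(t).\tag{7}$$

With probability at least $1-\beta/2$, we have $|\nu|\le4\ln(4/\beta)/\epsilon$ and $|\nu_i|\le8a_i/\epsilon$ for all $i$. On this event $|\nu_i-\nu|\le12a_i/\epsilon$ for all $i$. Since $q_{i^*}(x)=0$, the search stops at some $i\le i^*$, and there $q_i(x)\le24a_i/\epsilon\le t_i$.

Fix such an $i$, and omit $x$ from $w_d$ and $H_d$. The sequence $w_d$ is nondecreasing and satisfies $w_{2d}\le2^{n+1}w_d$. For $m\ge t_i$, Lemma 3.4(b) gives

$$\frac{\Pr[d=m+t_i]}{\Pr[d=m]}\le e^{-\epsilon t_i/4}\,\frac{4w_{2m}}{2w_m}\le2^{n+2}e^{-6(a_i+n+1)}\le\frac\beta2 .$$

Summing over $m\ge t_i$ shows that $\Pr[d\ge2t_i]\le\beta/2$. When $d<2t_i$, identity (2) gives

$$w_d\le\Lambda_i+[4t_i]_r\,H_{2t_i}\le\Lambda_{i^*}+\sum_{j>r}l_j(x)[6t_i]_j.$$

Lemma 3.4(c), (7) and $6t_i\le t$ now give the first inequality of (4). The second follows from Lemma 3.3(b). □

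**Proof of Corollary 3.7.** For $S\ne\emptyset$, we have $\partial_Sf(x)=\sum_{R\subseteq S}(-1)^{|R|}(f(x-R)-f(x))$. Hence $l_j(x)\le2^j\omega_x(r)$ for $j\le r$. Since $t\ge1$, Lemma 3.3(b) gives $5\omega_x^*(t)\le5(e^2-1)t^r\omega_x(r)\le32t^r\omega_x(r)$.

For the last assertion, note that $\partial_{R}f(x)=\sum_{S\supseteq R}c_S$. By inclusion–exclusion,

$$f(x)-F_x(u)=\sum_Sc_S\Pr_{R\sim u^S}[R\ne\emptyset].$$

Each probability is at most $\sum_{e\in S}u_{\{e\}}$, and $\sum_eu_{\{e\}}\le t$ for $u\in\mathcal P_t$. □

**Proof of Corollary 3.8.** Choose $\kappa'\ge3$ so that $t_0$ is at least the value of $t$ in Theorem 3.6 for order 0, size $m$ and budget $\epsilon/3$. That value depends on neither $x$ nor $\eta$. Let $H(x)=\sum_jL_j(x)[t_0]_j$. Since $t_0\ge m+1$, we have $L_{m+1}\le H(x)$. Running Algorithm 1 at order 0, with budget $\epsilon/3$ and tolerance $L_{m+1}$, gives $y_0$ such that $|y_0-f(x)|\le3H(x)$ with probability at least $1-\beta$.

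By (6), neighbors satisfy $H(x')\le(1+1/t_0)^{m+1}H(x)$. So $\ln H$ has global sensitivity at most $(m+1)/t_0$. With $Z\sim Lap(3(m+1)/(\epsilon t_0))$, the value $\hat H=H(x)e^{1+Z}$ is $\epsilon/3$-differentially private. It lies in $[H(x),e^2H(x)]$ with probability at least $1-\beta$.

Spend the remaining $\epsilon/3$ on Algorithm 1 at order $r$, and project its output onto $[y_0-3\hat H,\,y_0+3\hat H]$. On the two events above, this interval contains $f(x)$, so the projection does not increase the error. Every point of the interval is also within $3(1+e^2)H(x)\le26H(x)$ of $f(x)$. □

**Proof of Lemma 3.9.** One edge changes $C^{(m)}$ by at most 1, which gives condition 3. For condition 2, let $z$ be the larger of the neighbors $x,x'$. By (1), it suffices to bound $|\partial_ST(z)|$ and $|\partial_SU(z)|$ for sets $S\subseteq z$ of $r+1\ge2$ edges.

Consider the summand of $T$ or $U$ for a pair $\{a,b\}$. Deleting an edge other than $ab$ changes it by at most 1. The set $S$ contains such an edge, so the difference $\partial_S$ of the summand is at most $2^r$ in absolute value. This difference vanishes unless every edge of $S$ is $ab$ or lies on a two-edge path from $a$ to $b$ in $z$. For $T$, it also vanishes unless $ab\in z$.

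At most $\binom{2r+2}2$ pairs have both nodes among the endpoints of $S$. For any other contributing pair, say with $b$ not an endpoint, $S$ is a star centered at $a$. Then $S$ determines $a$, and $b$ is adjacent to all $r+1$ leaves. For $T$, the node $b$ is adjacent to $a$ as well.

The number of such pairs is therefore at most $C^{(r+1)}(z)$ for $U$ and $C^{(r+2)}(z)$ for $T$. Finally, $C^{(m)}(z)\le C^{(m)}(x)+1$ and $\binom{2r+2}2+1\le2(r+1)^2$. □

**Proof of Corollary 4.1.** Privacy follows from Theorem 3.5, since $f_\Gamma$ has degree at most $r$. Distinct copies of $\Gamma$ have distinct edge sets. Under $G(N,p)$ their products are therefore orthogonal, each with mean zero and variance $(p(1-p))^h$. This gives the standard deviation. For $|S|=j\le r$, the difference $\partial_Sf_\Gamma$ sums over the $O(N^{r-j})$ copies containing $S$, so $\|\partial_Sf_\Gamma\|_2=O(N^{(r-j)/2})$.

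A polynomial $Q$ of degree at most $h$ in independent Bernoulli($p$) variables satisfies $\|Q\|_q\le(c_pq)^{h/2}\|Q\|_2$ for $q\ge2$, where $c_p$ depends only on $p$ [24, Theorem 10.21]. Take $q=(r+1)\ln N$. Markov's inequality gives $\Pr[|Q|>e\|Q\|_q]\le N^{-r-1}$. By a union bound over at most $N^r$ sets, with probability at least $1-1/N$,

$$\mathsf{DS}_{f_\Gamma,j}(x)=O\big(N^{(r-j)/2}\log^{h/2}N\big)\qquad(1\le j\le r).$$

Insert this in (4). Here $t=O(\log N/\epsilon)$, and $\epsilon\ge N^{-1/2}$ gives $N^{(r-j)/2}\epsilon^{-j}\le N^{(r-1)/2}/\epsilon$. □

**Proof of Theorem 5.4.** Let $x_1,\ldots,x_M$ be disjoint sets of $\tau$ units, and let $x_0=\emptyset$. On subsets of their union define

$$f(x)=\sum_{i=1}^M4^i\eta\Big(1-\tbinom{|x_i\setminus x|}{j}\Big/\tbinom\tau j\Big).$$

This has degree $j$, and $f(x_0)=0$. For $i\ge1$ and $R\subseteq x_i$, we have $f(x_i-R)=4^i\eta\big(1-\binom{|R|}j/\binom\tau j\big)$. Comparing with the expansion in (1) shows that $\mathsf{DS}_{f,j}(x_i)=4^i\eta/\binom\tau j$, and that all other orders vanish.

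The outputs within the stated error form $O_0=[-\eta,\eta]$ on $x_0$, and an interval $O_i\subseteq[4^i\eta/2,\ 3\cdot4^i\eta/2]$ on $x_i$. These intervals are disjoint. Suppose the mechanism succeeds with probability at least $1-\beta$ on every $x_i$. Group privacy then gives

$$\beta\ge\sum_{i=1}^M\Pr[\mathcal K(x_0)\in O_i]\ge Me^{-\epsilon\tau}/2>\beta,$$

a contradiction. □

**Proof of Theorem 5.5.** Let $K=\lfloor N^{1/3}\rfloor$, $\epsilon=1/K$ and $\tau=K(\ln N)^c$. Given a graph on $V=\{1,\ldots,N\}$, let $\sigma_{ab}=1$ on edges and $\sigma_{ab}=-1$ otherwise. Define the quadratic

$$f(x)=\sum_{\{a,b\}\subseteq V\setminus x}\sigma_{ab}.$$

Run the supposed algorithm on the input $V$, and report a clique if its output exceeds $K^2/4$.

Let $Q$ be the planted clique, or $\emptyset$ if there is none, and let $z=V\setminus Q$. For $R\subseteq z$ with $|R|\le\tau$, the difference $f(z-R)-f(z)$ is a sum of at most $2\tau^2$ independent uniform signs. By Hoeffding's inequality, it exceeds $4\tau^{3/2}\sqrt{\ln N}$ in absolute value with probability at most $2N^{-4\tau}$. There are at most $(N+1)^\tau$ such sets. So with probability $1-o(1)$, the promised error on $z$ is at most $K^{3/2+\gamma}\log^{O(1)}N=o(K^2)$.

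Without a clique, $z=V$ and $f(z)=0$, so we report one with probability at most $0.1+o(1)$. With a clique, $f(z)=\binom K2$, so the output on $z$ exceeds $K^2/4$ with probability at least $0.9-o(1)$. The inputs $z$ and $V$ differ in $1/\epsilon$ units. By group privacy, we report a clique with probability at least $0.9/e-o(1)>0.33-o(1)$. This is a constant advantage, contrary to the assumption. □
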